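\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\operatorname{cost}}

\newtheorem*{informaltheorem}{Theorem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Minimax Quantile Regret for $m$-Set Bandits\\ Against Adversaries That React Late}
\author{Claude}
\date{Autonomous unpublished manuscript}

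\begin{document}
\maketitle

\begin{abstract}
We consider adversarial $m$-set bandits, in which a learner picks $m\le d/2$ of $d$ items per round and sees only their total loss. Bacchiocchi, Cesari, and Colomboni showed that an adaptive adversary can force an extra logarithmic factor by cancelling an item's advantage as soon as the item has been played often. We ask how quickly the adversary must react, and whether a less ambitious comparator protects the learner. Suppose that the adversary sees the learner's actions $D$ rounds late, and that the learner competes with the $n$-th best disjoint action. For all $D\le T$, all $n\le d/(2m)$, and all $T\ge dm\log(ed/m)$, we prove that the minimax expected regret is
\[
\Theta\left(\sqrt{dmT\,\log\left(1+\frac{\min\{T/D,\;d/m\}}{n}\right)}\right).
\]
For the best of $K$ arms, the factor $\log K$ thus becomes $\log(1+\min\{T/D,K\})$. For weaker comparators, the price of adaptivity is polynomial. The regret to the median arm has order $\min\{T/\sqrt D,\sqrt{KT}\}$, which is $\sqrt T$ for an oblivious adversary and $\sqrt{KT}$ for an adaptive one.
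\end{abstract}

\section{Introduction}

This paper concerns adversarial $m$-set bandits. In each of $T$ rounds, the learner picks $m$ of $d$ items and is told only the sum of their losses. The case $m=1$, $d=K$ is the ordinary $K$-armed bandit problem.

Bacchiocchi, Cesari, and Colomboni~\cite{BCC} proved that, for $m\le d/2$, the minimax regret against an adaptive adversary has order $\sqrt{dmT\log(d/m)}$. For $K$ arms this is $\sqrt{KT\log K}$, whereas $\sqrt{KT}$ is attainable against an oblivious adversary~\cite{AB}. Their adversary gives a small discount to a constant fraction of the items, and cancels an item's discount once it has been played a prescribed number of times.

This adversary has two unusual features. It reacts immediately, and it creates far more good items than the comparator can hold. It is natural to ask what each feature is worth. \emph{How much regret can an adversary force if it learns the learner's actions only $D$ rounds later, and the learner competes only with the $n$-th best action?} Here the $n$-th best action is the best one left after the items of the first $n-1$ have been removed.

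We show that the answer is, up to universal constants,
\begin{equation}\label{eq:rate}
\sqrt{dmT\,\log\left(1+\frac{\min\{T/D,\;d/m\}}{n}\right)}.
\end{equation}
The adversary can react about $T/D$ times. Until this number reaches $n$, the regret grows like its square root. From $n$ to $d/m$, the growth is only logarithmic. Further reactions add nothing.

Table~\ref{tab:rates} shows the case $m=1$. An adversary that can react $K^{\Omega(1)}$ times already forces the full $\log K$ factor of~\cite{BCC}, and one that can react $K^{o(1)}$ times does not. Moreover, the $\sqrt{\log K}$ gap between oblivious and adaptive adversaries widens to $\sqrt K$ as the comparator moves from the best arm to the median.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{@{}lccc@{}}
\toprule
Comparator & Oblivious ($D=T$) & Reaction time $D$ & Adaptive ($D=1$)\\
\midrule
Best arm & $\sqrt{KT}$ \cite{AB,ACFS} & $\sqrt{KT\log(1+\bar B)}$ & $\sqrt{KT\log K}$ \cite{ACFS,BCC}\\
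$n$-th best arm & $\sqrt{KT/n}$ & $\sqrt{KT\log(1+\bar B/n)}$ & $\sqrt{KT\log(K/n)}$\\
Median arm & $\sqrt T$ & $\min\{T/\sqrt D,\sqrt{KT}\}$ & $\sqrt{KT}$\\
\bottomrule
\end{tabular}
\caption{Order of the minimax expected regret for $K$ arms, with $\bar B=\min\{T/D,K\}$ and $n\le K/2$. All entries follow from Corollary~\ref{cor:mab}. Stochastic analogues of the oblivious column are discussed in Section~\ref{sec:related}.}
\label{tab:rates}
\end{table}

\section{Setting and problem formulation}

\paragraph{Preliminary definitions.}
Let $[k]:=\{1,\dots,k\}$. Fix integers $1\le m\le d/2$, and put
\[
\cX:=\{x\in\{0,1\}^d:\|x\|_1=m\},\qquad r:=m/d.
\]
A \emph{weighted $m$-set distribution} is a law on $\cX$ of the form $p(x)\propto e^{\vartheta^\top x}$. We write $A^+$ for the pseudoinverse of a matrix and $y_+:=\max\{y,0\}$. Ties between items are broken by index. The symbols $O$, $\Omega$, and $\Theta$ hide only universal constants.

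\paragraph{Protocol.}
At round $t$, the adversary fixes $\ell_t\in\R^d$ with $|x^\top\ell_t|\le1$ for all $x\in\cX$. The learner then draws $X_t\in\cX$ and observes $Y_t:=X_t^\top\ell_t$. We write $\E_t$ for expectation conditional on everything that precedes the draw of $X_t$.

\paragraph{Reaction time.}
The adversary has \emph{reaction time} $D\in[T]$ if each $\ell_t$ is a function of $X_1,\dots,X_{t-D}$. Thus $D=1$ gives the adaptive adversaries and $D=T$ the oblivious ones. The learner's own feedback is never delayed.

Our upper bound holds for a larger class. Split $[T]$ into consecutive blocks $\cT_1,\dots,\cT_B$, known to the learner. A \emph{$B$-block adversary} sees everything that happened in earlier blocks, including the learner's internal randomness, and then fixes all losses of the next block. An adversary with reaction time $D$ is a $\lceil T/D\rceil$-block adversary for blocks of length $D$.

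\paragraph{Quantile regret.}
Let $\mathcal L_{(1)}\le\dots\le\mathcal L_{(d)}$ be the sorted cumulative losses of the items. For an integer $1\le n\le d/(2m)$, define
\[
R_T^{(n)}:=\sum_{t=1}^TY_t-\sum_{k=(n-1)m+1}^{nm}\mathcal L_{(k)},
\qquad
\bar R_T^{(n)}:=\sum_{t=1}^TY_t-\frac1n\sum_{k=1}^{nm}\mathcal L_{(k)}.
\]
The first is the regret to the $n$-th best disjoint action. The second is the regret to the best distribution in hindsight that selects each item with probability at most $1/n$. Both equal the usual regret when $n=1$, and $R_T^{(n)}\le\bar R_T^{(n)}$. We bound the larger from above and the smaller from below.

\section{Original contributions}

\subsection{Upper bound}

\begin{informaltheorem}[Informal version of Theorem~\ref{thm:upper}]
Given $n$ and $D$, Algorithm~\ref{alg} has expected regret at most a constant times \eqref{eq:rate} against every adversary with reaction time $D$.
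\end{informaltheorem}

\paragraph{Challenges and techniques.}
Consider $K$ arms and $B$ blocks. The losses of a block are fixed before it starts, so a fresh sample of about $K/j$ arms is likely to contain one of the block's $j$ best. Restarting a bandit algorithm on such a sample in every block should cost $\sqrt{KTB/j}$. With $j=n$, this is the claimed rate for $B\le n$. With $j=B$, it suggests that an arm is a threat only if it is among the $B$ best in some block. There are at most $B^2$ such arms, so one hopes to replace $\log K$ by $\log B$.

There are three obstacles. First, a sample can miss all the good arms, at a cost linear in the block length, and enlarging the sample loses a logarithm. We keep every arm instead, and give it a learning rate that decays polynomially in a random ticket.

Second, the adversary chooses the threatening arms after seeing which ones the learner has misjudged. We therefore compare the learner with a plan that follows the samples and moves to an arm when that arm first becomes a threat. The cost of this move must not contain $\log K$ or $\log T$. We achieve this with a regularizer whose second derivative is $1/(z(z+w))$. Like the entropy, it charges only logarithmically for a small weight $z\ll w$. Like the log-barrier, its first derivative stays bounded as $z$ grows beyond $w$.

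Third, this argument gives $\log B$, whereas the truth is $\log(1+B/n)$. The sharper bound allows moves at only $(B/n)^{O(1)}$ checkpoints, so the plan misses arms that gain a lot between two checkpoints. We construct a second plan that profits from exactly these sudden gains. They cancel in a suitable average of the two bounds.

\subsection{Lower bound}

\begin{informaltheorem}[Informal version of Theorem~\ref{thm:lower}]
If $T\ge dm\log(ed/m)$, every algorithm has expected regret at least a constant times \eqref{eq:rate} against some adversary with reaction time $D$.
\end{informaltheorem}

\paragraph{Challenges and techniques.}
We use the losses of~\cite{BCC}, with each cancellation arriving late. For $m=1$, every favorable arm that the learner finds now yields up to $D$ extra discounted plays. The adversary can therefore afford about $T/D$ discoveries.

When $T/D\gg n$, we plant about $T/D$ favorable arms and adapt the counting argument of~\cite{BCC} to show that $n$ of them keep their discount. When $T/D\le n$, we must plant more favorable arms than the adversary can afford to lose. We then show that favorable arms are played barely more often than the others. This comparison has to be multiplicative, since most arms are hardly played at all.

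\section{Related work}\label{sec:related}

The closest work is~\cite{BCC}, which settles the case $n=D=1$ with high-probability bounds and a polynomial-time algorithm. We borrow its noise distribution, its cancellation mechanism, and its counting argument. We also follow it in controlling loss estimates through the covariance inequality of Cesari and Colomboni~\cite{CC}. For $n=1$ and $D=T$, the lower bound $\Omega(\sqrt{dmT})$ is due to Ito et al.~\cite{Ito}.

Quantile regret was introduced by Chaudhuri, Freund, and Hsu~\cite{CFH} under full information, where adaptivity does not change the minimax rate. In stochastic bandits, subsampling is the standard way to exploit many good arms~\cite{RK,ZN,dH,Ji}. With $n$ optimal arms it gives $\sqrt{KT/n}$ up to logarithmic factors, and approximate knowledge of $n$ is necessary~\cite{ZN,Ji}. Zhu and Mineiro~\cite{ZM} study comparators of bounded density in contextual bandits. Lattimore~\cite{Lat} studies unequal regret guarantees across arms, which our tickets assign at random. We are not aware of earlier tight bounds on bandit quantile regret against reacting adversaries.

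Delays and batches are usually imposed on the learner~\cite{JGS,QW}. The memory-bounded adversaries of Arora, Dekel, and Tewari~\cite{ADT} use only recent actions, whereas ours use only old ones. Late adversaries have been studied in coding theory~\cite{Dey}. Qian and Wei~\cite{QWei} separate oblivious from adaptive adversaries for a different goal, the simultaneous control of static and dynamic regret.

Our algorithm combines several known devices. These are the multiplier $1-\xi+\xi^2$ of Clarkson, Hazan, and Woodruff~\cite{CHW}, an optimistic bonus as in Exp3.P~\cite{ACFS}, replenished weights as in fixed share~\cite{HW}, log-barrier regularization~\cite{WL}, and copies of an action with different learning rates~\cite{CLW}.

\section{A minimax-optimal algorithm against late adversaries}

\subsection{Itemwise loss estimates}

Let $\mu\in(0,1)^d$ have coordinate sum $m$, and put $v_i:=\mu_i(1-\mu_i)$. There is a weighted $m$-set distribution with mean $\mu$~\cite{CDL}. By \cite[Corollary~1.2]{CC}, its covariance matrix $\Sigma$ has kernel $\operatorname{span}\{\mathbf1\}$, and
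\begin{equation}\label{eq:CC}
y^\top\Sigma^+y\le\sum_i y_i^2/v_i\qquad\text{whenever }\mathbf1^\top y=0.
\end{equation}

\begin{lemma}\label{lem:est}
Draw $X$ from this distribution, and let $Y=X^\top\ell$ for an admissible loss vector $\ell$. Put $\bar v:=v/\|v\|_1$ and
\begin{equation}\label{eq:est}
\widehat g_i:=(e_i-\bar v)^\top\Sigma^+(X-\mu)\,Y,\qquad g_i:=\ell_i-\bar v^\top\ell .
\end{equation}
Then $\E\widehat g_i=g_i$, $\ \E\widehat g_i^{\,2}\le1/v_i$, and $|g_i|\le2$.
\end{lemma}

\begin{proof}
The vector $y=e_i-\bar v$ is orthogonal to $\mathbf1$, so $\E\widehat g_i=y^\top\Sigma^+\Sigma\ell=g_i$. Since $|Y|\le1$, \eqref{eq:CC} gives $\E\widehat g_i^{\,2}\le y^\top\Sigma^+y\le1/v_i-1/\|v\|_1$. Comparing two actions that differ by one exchange gives $|\ell_i-\ell_k|\le2$ for all $k$, and hence $|g_i|\le2$.
\end{proof}

\subsection{Algorithm and expected regret}\label{sec:alg}

Each item $i$ has three \emph{accounts}: a long-term account $i\sL$, a short-term account $i\sS$, and an idle account $i\sI$. An account $a$ has a balance $z_a>0$ and a scale $w_a\in(0,1]$. The feasible balances form the polytope
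\[
\cZ:=\Big\{u\ge0:\ u_{i\sL}+u_{i\sS}+u_{i\sI}=1\ \text{for all } i,\ \ \sum_i(u_{i\sL}+u_{i\sS})=m\Big\}.
\]
A point $u\in\cZ$ prescribes the marginals $\mu_i(u):=u_{i\sL}+u_{i\sS}$. Define
\[
\psi_a(y):=\frac{y\log y-(y+w_a)\log(y+w_a)}{w_a},\qquad
H_a(y):=-\psi_a'(y)=\frac{\log(1+w_a/y)}{w_a}.
\]
The Bregman projection of a positive vector $z$ is
\[
\Pi(z):=\operatorname*{arg\,min}_{u\in\cZ}\sum_a\big(\psi_a(u_a)+u_aH_a(z_a)\big).
\]
It is unique because $\psi_a''(y)=1/(y(y+w_a))>0$. It is strictly positive because $\psi_a'(0^+)=-\infty$ and $\cZ$ contains a strictly positive point.

At round $t$, each account receives a sign. If $\mu_{t,i}\le1/2$, then $\sigma_{t,i\sL}=\sigma_{t,i\sS}=1$ and $\sigma_{t,i\sI}=0$. Otherwise $\sigma_{t,i\sL}=\sigma_{t,i\sS}=0$ and $\sigma_{t,i\sI}=-1$. The multiplier of an account $a$ of item $i$ is
\begin{equation}\label{eq:mult}
f_{t,a}:=1-\eta_{t,a}\widehat g_{t,i}+\eta_{t,a}^2\Big(\widehat g_{t,i}^{\,2}+\frac2{v_{t,i}}\Big)>0,
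\qquad \eta_{t,a}:=\sigma_{t,a}\,\eta\,(z_{t,a}+w_a).
\end{equation}

\begin{algorithm}[ht]
\caption{}\label{alg}
\begin{algorithmic}[1]
\Require blocks $\cT_1,\dots,\cT_B$; $\eta\in(0,\frac1{16}]$; $\nu\in[1,d/m]$; checkpoints $\cC\subseteq[B]$ with $1\in\cC$; $\gamma>0$
\State For all $i$, set $w_{i\sL}\gets r$, $w_{i\sI}\gets1$, $z_{i\sL}\gets0$
\For{$b=1,\dots,B$}
\State If $b\in\cC$, set $z_{i\sL}\gets z_{i\sL}+\gamma r$ for all $i$
\State Draw independent tickets $\tau_{b,i}\sim\operatorname{Unif}[0,1]$ and put $\beta_{b,i}\gets1+\nu\tau_{b,i}$
\State For all $i$, set $w_{i\sS}\gets r\nu\beta_{b,i}^{-5/4}$, $\ z_{i\sS}\gets w_{i\sS}\beta_{b,i}^{-2}$, $\ z_{i\sI}\gets1$
\For{$t\in\cT_b$}
\State Set $z_t\gets\Pi(z)$ and $\mu_t\gets\mu(z_t)$
\State Draw $X_t$ from the weighted $m$-set distribution with mean $\mu_t$ and observe $Y_t$
\State Compute $\widehat g_t$ by \eqref{eq:est} and $f_t$ by \eqref{eq:mult}
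\State Set $\widetilde z_{t,a}\gets z_{t,a}f_{t,a}$ for all $a$, and $z\gets\Pi(\widetilde z_t)$
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $1\le n\le d/(2m)$, fix a partition of $[T]$ into $B$ blocks, and put
\[
\Lambda:=\log\big(1+\min\{B,d/m\}/n\big).
\]
With the parameters given in Appendix~\ref{app:upper}, Algorithm~\ref{alg} satisfies
$\E\bar R_T^{(n)}=O(\sqrt{dmT\Lambda})$ against every $B$-block adversary.
\end{theorem}

\begin{proof}[Proof sketch]
Lemma~\ref{lem:plan} compares the learner with a sequence of points of $\cZ$, one per block, that may be chosen in hindsight. The sequence pays a fee whenever it enters an account. Entering the short-term accounts of items with small tickets is cheap enough to be done in every block (Lemma~\ref{lem:lottery}). Entering long-term accounts costs $d$ times the logarithm of the number of candidates per chosen item and of the number of checkpoints. We exhibit sequences that yield $\E\bar R_T^{(n)}\le O(d\Lambda)/\eta+54\eta mT$, and then optimize $\eta$. The full proof is in Appendix~\ref{app:A}.
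\end{proof}

Unlike the guarantee of~\cite{BCC}, this one holds in expectation. We do not determine the dependence on a confidence level. The algorithm keeps $O(d)$ numbers between rounds and solves convex programs in $O(d)$ variables. We assume that these are solved exactly, and do not analyze running time.

\subsection{Matching lower bound}

\begin{theorem}\label{thm:lower}
Let $1\le n\le d/(2m)$, $T\ge dm\log(ed/m)$, and $D\in[T]$. For every randomized algorithm, there is a deterministic adversary with reaction time $D$ and item losses in $[0,1/m]$ such that
\[
\E R_T^{(n)}=\Omega\left(\sqrt{dmT\log\big(1+\min\{T/D,d/m\}/n\big)}\right).
\]
\end{theorem}

\begin{proof}[Proof sketch]
Favorable items receive a discount of order $\varepsilon/m$ until the adversary sees that they have been selected $N_0$ times. The regret has order $\varepsilon T$ if $nm$ of them keep the discount while the learner misses it on a constant fraction of its selections. Propositions~\ref{prop:few} and~\ref{prop:many} in Appendix~\ref{app:B} arrange this with $\varepsilon T$ of order \eqref{eq:rate}.
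\end{proof}

Since $\lceil T/D\rceil\le2T/D$, the two theorems show that \eqref{eq:rate} is the minimax rate for both $R_T^{(n)}$ and $\bar R_T^{(n)}$. Setting $m=1$ gives the following.

\begin{corollary}\label{cor:mab}
Let $K\ge2$, $1\le n\le K/2$, $T\ge K\log(eK)$, and $D\in[T]$. For $K$-armed bandits with losses in $[0,1]$ and reaction time $D$, the minimax expected regret to the $n$-th best arm is
$\Theta\big(\sqrt{KT\log(1+\min\{T/D,K\}/n)}\big)$.
\end{corollary}

\appendix

\section{Proofs from Section~\ref{sec:alg}}\label{app:A}

For each of the finitely many action sequences, the balances depend continuously on the tickets and the losses, which range over compact sets. All random variables below are therefore bounded. Lemmas~\ref{lem:round}--\ref{lem:plan} hold against every adaptive adversary.

\subsection{One round}

Let $z_t^-$ and $z_t^+$ be the values of $z$ at the start and at the end of round $t$. Put $\Phi(z):=\sum_a\log(1+z_a/w_a)$, using the scales of the current block.

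\begin{lemma}\label{lem:round}
There is a vector $c_t$, indexed by accounts and determined at the end of round $t$, such that
\begin{enumerate}
\item[(a)] $\eta(\mu_t-\mu(u))^\top\ell_t=(z_t-u)^\top c_t$ for every $u\in\cZ$;
\item[(b)] $\E_t\big[z_t^\top c_t+\Phi(z_t^+)-\Phi(z_t^-)\big]\le6\eta^2\big(5m+\sum_iw_{i\sS}\big)$;
\item[(c)] $\E_t\big[(1+w_a/z^+_{t,a})\,e^{-w_ac_{t,a}}\big]\le1+w_a/z^-_{t,a}$ for every account $a$.
\end{enumerate}
\end{lemma}

\begin{proof}
We omit the index $t$, so that $z$ stands for $z_t$. For an account $a$ of item $i$, put $\bar g_a:=\sigma_ag_i$ and
\[
\pi_a:=\big[H_a(z_a)-H_a(z_a^-)\big]+\big[H_a(z_a^+)-H_a(\widetilde z_a)\big],
\qquad c_a:=\eta\bar g_a+\pi_a.
\]

\emph{Projections.} Let $y'=\Pi(y)$ and $\delta_a:=H_a(y'_a)-H_a(y_a)$. Since $y'$ is strictly positive, first-order optimality shows that $u^\top\delta$ is the same for all $u\in\cZ$. The function $x\mapsto\log(1+x/w_a)+y_a'H_a(x)$ has derivative $(x-y_a')/(x(x+w_a))$, so it is minimized at $y'_a$. Hence $\Phi(y')-\Phi(y)\le-y'^\top\delta$. Applying this to both projections of the round, we find that $u^\top\pi$ is constant on $\cZ$. Using also $\log(1+x)\le x$ for the multiplicative step, we obtain
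\begin{equation}\label{eq:Phi}
\Phi(z^+)-\Phi(z^-)\le-z^\top\pi+\sum_a\frac{z_a(f_a-1)}{z_a+w_a}.
\end{equation}

\emph{Multipliers.} Fix an account $a$ of item $i$. Let $\xi:=\eta_a\widehat g_i$ and $\kappa:=\eta_a^2/v_i$, so that $f_a=f^0+2\kappa$ with $f^0:=1-\xi+\xi^2$. By Lemma~\ref{lem:est}, $\E_t\xi^2\le\kappa$, and $\bar\xi:=\E_t\xi=\eta(z_a+w_a)\bar g_a$ satisfies $|\bar\xi|\le4\eta\le1/4$.

We have $1/f^0\le1+\xi+\xi^2$, because $f^0(1+\xi+\xi^2)=1+\xi^2+\xi^4$. Cauchy--Schwarz gives $f_a(1/f^0+2\kappa)\ge(1+2\kappa)^2\ge1+4\kappa$. Therefore
\begin{equation}\label{eq:f}
\E_tf_a\le1-\bar\xi+3\kappa,\qquad
\E_t\frac1{f_a}\le\frac{1+\bar\xi+3\kappa}{1+4\kappa}\le1+\bar\xi .
\end{equation}

\emph{Proof of (a).} For $u\in\cZ$,
\[
u^\top\bar g=\mu(u)^\top\ell-m\,\bar v^\top\ell-\sum_{i:\mu_i>1/2}g_i.
\]
Neither the last two terms nor $u^\top\pi$ depend on $u$.

\emph{Proof of (b).} By \eqref{eq:Phi} and \eqref{eq:f}, the left side is at most $3\eta^2\sum_{a:\sigma_a\ne0}z_a(z_a+w_a)/v_i$, where $i$ is the item of $a$. Every account in this sum has $z_a\le\min\{\mu_i,1-\mu_i\}\le2v_i$. The sum of $z_a+w_a$ over all long-term and short-term accounts is $2m+\sum_iw_{i\sS}$. Fewer than $2m$ idle accounts have $\sigma_a\neq0$, and each has $z_a+w_a\le3/2$.

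\emph{Proof of (c).} By the definition of $\pi_a$,
\[
\frac{(1+w_a/z_a^+)e^{-w_ac_a}}{1+w_a/z_a^-}=\frac{z_a+w_a/f_a}{z_a+w_a}\,e^{-\eta w_a\bar g_a}.
\]
By \eqref{eq:f}, its conditional mean is at most $(1+\eta w_a\bar g_a)e^{-\eta w_a\bar g_a}\le1$.
\end{proof}

\subsection{Entry fees}

Put $L_b:=\eta\sum_{t\in\cT_b}\ell_t$ and $C_b:=\sum_{t\in\cT_b}c_t$. Let $\cG_b$ contain everything that precedes the first action of block $b$, including that block's tickets. The \emph{fee} for entering an account at block $b$ is
\[
F_{b,i\sS}:=(-C_{b,i\sS})_+,\qquad
F_{b,a}:=\max_{b\le b'\le B}\Big(-\sum_{k=b}^{b'}C_{k,a}\Big)_+\quad\text{for }a\in\{i\sL,i\sI\}.
\]
Leaving a short-term account means re-entering the idle account. We therefore define the total short-term fee $S_{b,i}:=F_{b,i\sS}+F_{b+1,i\sI}$, with $F_{B+1,i\sI}:=0$.

\begin{lemma}\label{lem:fee}
Let $z^0_{b,a}$ be the balance of $a$ at the start of the first round of block $b$. For $y\ge0$,
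\begin{equation}\label{eq:tail}
\Pp\big(w_aF_{b,a}>\log(1+w_a/z^0_{b,a})+y\ \big|\ \cG_b\big)\le e^{-y}.
\end{equation}
Moreover, $\E[C_{b,i\sI}\mid\cG_b]\ge0$ and $\E[S_{b,i}^2\mid\cG_b]^{1/2}=O\big(\beta_{b,i}^{3/2}/(r\nu)\big)$.
\end{lemma}

\begin{proof}
Consider $(1+w_a/z_a)\exp(-w_a\sum_t c_{t,a})$, where $z_a$ is the current balance and the sum runs from the start of block $b$. By Lemma~\ref{lem:round}(c), this is a nonnegative supermartingale within the block. For long-term and idle accounts it remains one until round $T$, because their scales are fixed and their balances can only increase between blocks. Its first factor is at least $1$, so Ville's inequality gives \eqref{eq:tail}.

For an idle account, the first factor equals $2$ at the start of a block and is at least $2$ at its end. Thus $\E[e^{-C_{b,i\sI}}\mid\cG_b]\le1$, and Jensen's inequality gives the second claim.

Finally, \eqref{eq:tail} bounds the conditional $L^2$ norm of $S_{b,i}$ by
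\[
\frac{\beta_{b,i}^{5/4}}{r\nu}\big(\log(1+\beta_{b,i}^2)+\sqrt2\big)+\log2+\sqrt2 .
\]
The last claim follows because $\beta_{b,i}\ge1$ and $r\nu\le1$.
\end{proof}

A \emph{plan} is a random sequence $u_1,\dots,u_B\in\cZ$, which may depend on the whole interaction. It is determined by its long-term and short-term coordinates. Define
\[
\cost(u):=\sum_b\Big(\mu(u_b)^\top L_b+\sum_iu_{b,i\sS}S_{b,i}\Big),
\qquad
\Gamma:=54\eta^2mT+\frac{2Bd}{\nu}+d\gamma|\cC|.
\]

\begin{lemma}\label{lem:plan}
\begin{enumerate}
\item[(i)] If each $u_b$ is $\cG_b$-measurable and has no long-term mass, then
\[
\eta\,\E\sum_tY_t\le\Gamma+\E\cost(u).
\]
\item[(ii)] Let $q\ge1$ and $N\ge qm$ be integers. At each checkpoint $b$, let a $\cG_b$-measurable set of at most $N$ items be \emph{nominated}. Suppose that the plan uses the long-term accounts of at most $qm$ items. Suppose also that each of these is raised from $0$ to $1/q$, permanently, at a checkpoint where its item is nominated. Then
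\[
\eta\,\E\sum_tY_t\le\Gamma+\E\cost(u)+3d+d\log\frac{(1+1/\gamma)|\cC|N}{qm}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that $\E\sum_tz_t^\top c_t\le\Gamma$. Integration gives $\E\beta_{b,i}^{-5/4}\le4/\nu$ and $\E\beta_{b,i}^{-2}\le1/\nu$. The right side of Lemma~\ref{lem:round}(b) therefore has mean at most $54\eta^2m$. It remains to bound the total decrease of $\Phi$ within blocks.
\begin{itemize}
\item In one block, the short-term accounts contribute at most $\sum_i\log(1+\beta_{b,i}^{-2})$, whose mean is at most $d/\nu$.
\item In one block, the idle accounts contribute $\sum_i\log\frac2{1+z_{i\sI}}\le\sum_i(1-z_{i\sI})=m\le d/\nu$, where $z\in\cZ$ is the block's final state.
\item The long-term part of $\Phi$ starts at $0$, stays nonnegative, and rises by at most $d\gamma$ at each checkpoint. Its total contribution is at most $d\gamma|\cC|$.
\end{itemize}
Since $\E_tY_t=\mu_t^\top\ell_t$, Lemma~\ref{lem:round}(a) now gives, for every plan,
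\begin{equation}\label{eq:master}
\eta\,\E\sum_tY_t\le\Gamma+\E\sum_b\mu(u_b)^\top L_b-\E\sum_bu_b^\top C_b .
\end{equation}
Part (i) follows from $-C_{b,i\sS}\le S_{b,i}$ and $\E[C_{b,i\sI}\mid\cG_b]\ge0$.

For (ii), set $u_0:=0$, and let $a$ be a long-term or idle account. Split each level set $\{b:u_{b,a}>y\}$ into maximal intervals, bound the sum of $-C_{b,a}$ over each interval by the fee at its first block, and integrate over $y\ge0$. This gives
\[
-\sum_bu_{b,a}C_{b,a}\le\sum_b(u_{b,a}-u_{b-1,a})_+F_{b,a}.
\]
Long-term coordinates never decrease, so $u_{b+1,i\sI}-u_{b,i\sI}\le u_{b,i\sS}$ for $b\ge1$. Hence
\[
-\sum_bu_b^\top C_b\le\sum_{b,i}u_{b,i\sS}S_{b,i}+\sum_iF_{1,i\sI}+\sum_{b,i}(u_{b,i\sL}-u_{b-1,i\sL})F_{b,i\sL}.
\]
By \eqref{eq:tail}, the middle sum has mean at most $2d$. Put $y_0:=\log\frac{(1+1/\gamma)|\cC|N}{qm}$. The last sum is at most
\[
\frac1{qr}\Big(qm\,y_0+\sum_{b\in\cC}\ \sum_{i\text{ nominated at }b}(rF_{b,i\sL}-y_0)_+\Big).
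\]
At a checkpoint we have $z^0_{b,i\sL}\ge\gamma r$. By \eqref{eq:tail}, each positive part then has conditional mean at most $qm/(|\cC|N)$. The display therefore has mean at most $d(y_0+1)$.
\end{proof}

\subsection{Lotteries}

Fix a block $b$ and an integer $4\le j\le\nu$. Let $W$ be a set of $jm$ items that is determined before the block's tickets are drawn. Its \emph{winners} are its $4m$ members with the smallest tickets. Let $\omega_b(W)\in\R^d$ put mass $1/4$ on each winner, so that its total mass is $m$.

\begin{lemma}\label{lem:lottery}
There is a universal constant $C_0$ such that the following holds for $\omega=\omega_b(W)$ and
\[
\phi_j:=\frac{C_0}{r\nu}\Big(\frac\nu j\Big)^{3/2}.
\]
Conditionally on everything that precedes the tickets, for each $i\in W$,
\[
\E\omega_i=1/j,\qquad \E[\omega_iS_{b,i}]\le\phi_j/j,\qquad \E[(\omega^\top S_b)^2]\le(m\phi_j)^2 .
\]
\end{lemma}

\begin{proof}
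The winners form a uniformly random subset of $W$, independent of the largest winning ticket $\tau^*$. This order statistic has a beta distribution, with
\[
\E(\tau^*)^3=\frac{4m(4m+1)(4m+2)}{(jm+1)(jm+2)(jm+3)}\le\frac{120}{j^3}.
\]
Hence $\E(1+\nu\tau^*)^3=O((\nu/j)^3)$. By Lemma~\ref{lem:fee}, the fee of each winner has $L^2$ norm $O((1+\nu\tau^*)^{3/2}/(r\nu))$ given $\cG_b$. The second claim now follows from independence, and the third from Minkowski's inequality.
\end{proof}

\subsection{Proof of the upper bound}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $\eta:=\min\{1/16,\sqrt{d\Lambda/(mT)}\}$. If $\eta=1/16$, then $T\le256d\Lambda/m$, and the trivial bound $\bar R_T^{(n)}\le2T$ suffices. Otherwise it is enough to prove
\begin{equation}\label{eq:goal}
\eta\,\E\bar R_T^{(n)}\le54\eta^2mT+O(d\Lambda).
\end{equation}
Let $W^\star$ consist of the $nm$ best items over the whole horizon, and put $\OPT:=\frac1n\sum_{i\in W^\star}\sum_bL_{b,i}$. Then $\eta\bar R_T^{(n)}=\eta\sum_tY_t-\OPT$.

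\medskip\noindent\textbf{Case 1: $B>d/(4m)$.}
Run the algorithm with the single block $[T]$, $\cC=\{1\}$, and $\nu=\gamma=1$. Nominate every item, and put long-term mass $1/n$ on each item of $W^\star$. This plan costs $\OPT$. Lemma~\ref{lem:plan}(ii) gives \eqref{eq:goal}, because $d/(nm)\ge2$ and $\Lambda\ge\log(1+d/(4nm))$.

\medskip
From now on, $B\le d/(4m)$. Set
\[
\nu:=\max\{B,n,4\}\le d/m,\qquad\lambda:=B/n,
\]
so that $\Lambda=\log(1+\lambda)$. Let $W_b^j$ consist of the $jm$ best items of block $b$. Against a $B$-block adversary, $L_b$ and these sets are determined before the block's tickets. On every realization,
\begin{equation}\label{eq:blockwise}
\frac1n\sum_b\sum_{i\in W_b^n}L_{b,i}\le\OPT .
\end{equation}

\noindent\textbf{Case 2: $n\ge4$ and $\lambda\le2$.}
Take $\cC=\{1\}$ and $\gamma=1/d$. Use the plan whose short-term part in block $b$ is $\omega_b(W_b^n)$. By Lemma~\ref{lem:lottery} and \eqref{eq:blockwise}, its expected cost is at most $\E\,\OPT+Bm\phi_n$. Since $n\le\nu\le2n$, both $Bm\phi_n$ and $2Bd/\nu+d\gamma$ are $O(d\lambda)=O(d\Lambda)$. Lemma~\ref{lem:plan}(i) gives \eqref{eq:goal}.

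\medskip
In the remaining cases, $n\le3$ or $\lambda>2$. Thus $\lambda\ge1/3$, $\Lambda=\Omega(1)$, and $B\le\nu\le4B$. We will take $\gamma=1/|\cC|$, so that $\Gamma\le54\eta^2mT+3d$.

\medskip\noindent\textbf{Case 3: $B\le(4\lambda)^{24}$.}
This includes all cases with $n\le3$. Take $\cC=[B]$, and nominate $W_b^\nu$ at block $b$. Let $x^\star$ be the best action in hindsight. The plan gives each item of $x^\star$ long-term mass $1$ from the first block in which that item is nominated.

Suppose that $k$ items are held in this way in block $b$. The plan then puts short-term mass $1$ on $m-k$ winners of $W_b^\nu$ that are not held. The other $m-k$ items of $x^\star$ lie outside $W_b^\nu$, so these winners have no larger loss in block $b$. Therefore
\[
\cost(u)\le\sum_bx^{\star\top}L_b+4\sum_b\omega_b(W_b^\nu)^\top S_b .
\]
The first sum is at most $\OPT$, and the second term has mean at most $4Bm\phi_\nu=O(d)$. Apply Lemma~\ref{lem:plan}(ii) with $q=1$ and $N=\nu m$. Its logarithm is $\log((1+B)B\nu)=O(\Lambda)$, which proves \eqref{eq:goal}.

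\medskip\noindent\textbf{Case 4: $B>(4\lambda)^{24}$.}
Here $\lambda>2$, $\nu=B$, and $n>\lambda^{23}$. Put
\[
j:=\lceil n/\lambda^3\rceil\ge4,\qquad\theta:=j/n\le2\lambda^{-3}\le1/4,\qquad\phi:=\phi_j,\qquad\Delta:=\lambda^6\phi .
\]
Since $\nu/j\le\lambda^4$,
\begin{equation}\label{eq:sizes}
Bm\phi\le C_0d\lambda^6,\qquad Bm\Delta\le C_0d\lambda^{12}.
\end{equation}
Group the blocks into \emph{epochs} of $h:=\lfloor B/\lambda^{12}\rfloor$ consecutive blocks, the last possibly shorter. There are $J\le3\lambda^{12}$ epochs. The checkpoints are their first blocks.

Write $V_b:=W_b^j$, and let $a_b$ be the average of $L_{b,i}$ over $W_b^n\setminus V_b$. We measure the sudden gains in block $b$ by
\[
s_b:=\frac1j\sum_{i\in V_b}(a_b-\phi-L_{b,i})_+ .
\]
We will prove the two bounds
\begin{align}
\eta\,\E\bar R_T^{(n)}&\le\Gamma+O(d\lambda^3)-(1-\theta)\,\E\textstyle\sum_bs_b,\label{eq:first}\\
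\eta\,\E\bar R_T^{(n)}&\le\Gamma+O(d\Lambda)+\theta\,\E\textstyle\sum_bs_b.\label{eq:second}
\end{align}
Adding $\theta$ times \eqref{eq:first} to $1-\theta$ times \eqref{eq:second} gives \eqref{eq:goal}, because $\theta\lambda^3\le2$.

\medskip\noindent\emph{Proof of \eqref{eq:first}.}
Let $V_b^+:=\{i\in V_b:L_{b,i}<a_b-\phi\}$. Use the plan whose short-term part agrees with $\omega_b(V_b)$ on $V_b^+$ and distributes the remaining mass in proportion to $\omega_b(W_b^n\setminus V_b)$. The two lotteries use disjoint tickets, so they are independent. By Lemma~\ref{lem:lottery}, the conditional expected cost of block $b$ is at most
\[
\frac1j\sum_{i\in V_b^+}(L_{b,i}+\phi)+\Big(m-\frac{|V_b^+|}j\Big)a_b+m\phi_{n-j}
=ma_b-s_b+m\phi_{n-j}.
\]
Moreover,
\[
ma_b-\frac1n\sum_{i\in W_b^n}L_{b,i}=\frac1n\sum_{i\in V_b}(a_b-L_{b,i})\le\theta m\phi+\theta s_b .
\]
We have $\theta Bm\phi=O(d\lambda^3)$ by \eqref{eq:sizes}, and $Bm\phi_{n-j}=O(d\lambda^{3/2})$. Summing over the blocks and using \eqref{eq:blockwise} and Lemma~\ref{lem:plan}(i) proves \eqref{eq:first}.

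\medskip\noindent\emph{Proof of \eqref{eq:second}.}
The next plan is chosen in hindsight, so we need bounds on its cost that hold on every realization. Let $y_b:=\max_{i\in V_b}L_{b,i}\le a_b$, and define the truncated losses
\[
L'_{b,i}:=\max\{L_{b,i},\,y_b-\Delta\},\qquad L''_{b,i}:=\min\{L'_{b,i},\,y_b+\Delta\}.
\]
The first truncation affects only items of $V_b$. Since $y_b-\Delta\le a_b-\phi$,
\begin{equation}\label{eq:trunc}
\sum_i(L'_{b,i}-L_{b,i})\le js_b .
\end{equation}

We use two short-term vectors of mass $m$. The first is $\omega_b(V_b)$. Put $\zeta_b:=(\omega_b(V_b)^\top S_b-m\Delta)_+$. Then
\begin{equation}\label{eq:narrow}
\omega_b(V_b)^\top(L_b+S_b)\le m(y_b+\Delta)+\zeta_b\le m(L'_{b,i}+2\Delta)+\zeta_b
\qquad\text{for every item }i.
\end{equation}
The second vector, $p_b$, starts from $\omega_b(W_b^\nu)$. Remove the mass on all items with $L_{b,i}>y_b+\Delta$, and redistribute it in proportion to $\omega_b(V_b)$. The entries of $p_b$ are at most $1/2$. The removed items have $L''_{b,i}=y_b+\Delta$, and the others have $L''_{b,i}\ge L_{b,i}$. The first inequality of \eqref{eq:narrow} therefore gives
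\begin{equation}\label{eq:wide}
p_b^\top(L_b+S_b)\le\omega_b(W_b^\nu)^\top(L''_b+S_b)+\zeta_b .
\end{equation}

Define
\[
M_b:=\sum_{k\le b}\Big(\omega_k(W_k^\nu)-\tfrac1\nu\mathbf1_{W_k^\nu}\Big)^{\!\top}L''_k,
\qquad
\mathcal E:=\max_b|M_b|+\sum_b\big(\omega_b(W_b^\nu)^\top S_b+\zeta_b\big)+2hm\Delta .
\]
We claim that $\E\mathcal E=O(d)$. The process $M_b$ is a martingale with increments bounded by $2m\Delta$. Doob's inequality, \eqref{eq:sizes}, and $\sqrt B\ge\lambda^{12}$ give $\E\max_b|M_b|\le4m\Delta\sqrt B=O(d)$. The fees $\omega_b(W_b^\nu)^\top S_b$ have total mean at most $Bm\phi_\nu=O(d)$. The inequality $(x-c)_+\le x^2/(4c)$ and Lemma~\ref{lem:lottery} give $\E\sum_b\zeta_b\le Bm\phi/(4\lambda^6)=O(d)$. Finally, $hm\Delta=O(d)$ by \eqref{eq:sizes}.

We now define the plan. At the start of each epoch $e\ge2$, nominate the set $N_e$ of the $\nu m$ items with the smallest total $L'$ over the earlier epochs. For $i\in W^\star$, let $e(i)$ be the first $e<J$ with $i\in N_{e+1}$, or $J$ if there is none. Each $i\in W^\star$ contributes mass $1/n$ to the plan, as follows.
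\begin{itemize}
\item Before epoch $e(i)$, it contributes the short-term vector $p_b/(nm)$.
\item During epoch $e(i)$, it contributes the short-term vector $\omega_b(V_b)/(nm)$.
\item After epoch $e(i)$, it contributes $1/n$ to its own long-term account.
\end{itemize}
The total mass is $m$, and no item receives more than $1/2+1/n\le1$. The plan is thus feasible.

Fix $i\in W^\star$, and let $\sum_b'$ denote the sum over the blocks before epoch $e(i)$. If this range is nonempty, then $i\notin N_{e(i)}$, so
\[
m\sum\nolimits_b'L'_{b,i}
\ \ge\ \frac1\nu\sum\nolimits_b'\mathbf1_{N_{e(i)}}^\top L'_b
\ \ge\ \frac1\nu\sum\nolimits_b'\mathbf1_{W_b^\nu}^\top L''_b .
\]
The second inequality holds because $W_b^\nu$ minimizes the sum of $L'_b$ among sets of its size, and $L'_b\ge L''_b$. Together with \eqref{eq:narrow} and \eqref{eq:wide}, this bounds the cost of the short-term contributions of $i$ by
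\[
\frac1n\sum_{b\text{ in epochs }\le e(i)}L'_{b,i}+\frac{\mathcal E}{nm}.
\]
Adding the long-term losses, summing over $W^\star$, and using \eqref{eq:trunc}, we obtain
\[
\cost(u)\le\OPT+\theta\sum_bs_b+\mathcal E .
\]
Apply Lemma~\ref{lem:plan}(ii) with $q=n$ and $N=\nu m$. Its logarithm is $\log((1+J)J\lambda)=O(\Lambda)$. This proves \eqref{eq:second} and the theorem.
\end{proof}

\section{Proof of the matching lower bound}\label{app:B}

We construct a random adversary whose law does not depend on the algorithm. We may therefore assume that the algorithm is deterministic. Averaging over the algorithm's randomness, and then fixing a suitable realization of the adversary's, gives the deterministic adversary of Theorem~\ref{thm:lower}.

\subsection{Instances and regret}

The parameters are $\rho\in(0,1)$, an integer $N_0\ge1$, and $\varepsilon\in(0,1/16]$. Draw independent $U_i\sim\operatorname{Ber}(\rho)$ and $Z_t\sim\operatorname{Unif}[-1,1]$, and set
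\[
\ell_{t,i}:=\frac{1+Z_t}{2m}-\frac\varepsilon m(1-Z_t^2)A_{t,i}U_i,
\qquad
A_{t,i}:=\mathbf1\Big\{\sum_{s\le t-D}X_{s,i}<N_0\Big\}.
\]
These losses lie in $[0,1/m]$, and the adversary has reaction time $D$. For $D=1$, they are the losses of~\cite{BCC}.

Put $K_i:=\min\{N_0,\sum_tX_{t,i}\}$. Call item $i$ \emph{favorable} if $U_i=1$, and \emph{exhausted} if $K_i=N_0$. A \emph{survivor} is a favorable item that is not exhausted. Let $G$ count the favorable items, and let $G'$ count those among them that are exhausted. An item remains discounted for fewer than $D$ rounds after its $N_0$-th selection. The number $Q$ of discounted selections therefore satisfies
\begin{equation}\label{eq:Q}
Q:=\sum_{t,i}X_{t,i}A_{t,i}U_i\le\sum_iU_iK_i+DG' .
\end{equation}

The term $(1+Z_t)/(2m)$ cancels in the regret. Every item has nonnegative total discount. A survivor has the largest possible one, $\frac\varepsilon m\sum_t(1-Z_t^2)$, where the sum is at most $T$ and has mean $2T/3$. The learner's expected total discount is $\frac{2\varepsilon}{3m}\E Q$, since $Z_t$ is independent of $(X_t,A_t,U)$. Hence
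\begin{equation}\label{eq:lowreg}
\E R_T^{(n)}\ge\varepsilon T\Big(\frac23-\Pp(G-G'<nm)-\frac23\cdot\frac{\E Q}{mT}\Big).
\end{equation}

We use the following fact from \cite[Appendix~E.1]{BCC}. Let $\mathsf P_u$ be the law of $Z/2+u(1-Z^2)$ for $Z\sim\operatorname{Unif}[-1,1]$. Then $\KL(\mathsf P_u\|\mathsf P_{u'})\le80(u-u')^2$ whenever $|u|,|u'|\le1/16$.

Fix an item $i$, and stop the interaction after the $N_0$-th selection of $i$, or after round $T$ if there is none. Let $P_i^0$ and $P_i^1$ be the joint laws of the stopped history and $(U_k)_{k\ne i}$, given $U_i=0$ and $U_i=1$ respectively. Write $\E_i^0$ and $\E_i^1$ for the corresponding expectations. Given $U$ and the past, $Y_t-1/2$ has law $\mathsf P_u$ with $u=-\frac\varepsilon m\sum_kX_{t,k}A_{t,k}U_k$. Changing $U_i$ changes $u$ by at most $\varepsilon X_{t,i}/m$. The chain rule gives
\begin{equation}\label{eq:KL}
\KL(P_i^0\|P_i^1)\le80(\varepsilon/m)^2\,\E_i^0K_i .
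\end{equation}

\subsection{Few reactions}

\begin{proposition}\label{prop:few}
Under the assumptions of Theorem~\ref{thm:lower}, suitable parameters give
\[
\E R_T^{(n)}=\Omega\Big(\sqrt{dmT\min\{T/(nD),1\}}\Big).
\]
\end{proposition}

\begin{proof}
Let $D':=\max\{D,T/n\}$, and choose
\[
\rho:=\min\{31/32,\,40nr\},\qquad N_0:=\lceil2^{11}\rho D'\rceil,\qquad 80(\varepsilon/m)^2N_0=2^{-20}.
\]
Since $\rho\ge nr$, we have $\rho D'\ge rT\ge m^2$. Thus $\varepsilon\le1/16$ and $N_0=O(nrD')$.

\emph{The learner's discount.} The triangle inequality in $L^2$ and the bound $\int(\sqrt{dP}-\sqrt{dP'})^2\le\KL(P\|P')$ give, together with \eqref{eq:KL},
\[
\sqrt{\E_i^1K_i}\le\sqrt{\E_i^0K_i}+\sqrt{N_0\,\KL(P_i^0\|P_i^1)}\le(1+2^{-10})\sqrt{\E_i^0K_i}.
\]
As $\E K_i$ is a convex combination of these two expectations, $\E_i^1K_i\le(1+2^{-8})\E K_i$. Since $\sum_iK_i\le mT$ and $N_0G'\le\sum_iU_iK_i$, it follows that
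\[
\E\sum_iU_iK_i\le(1+2^{-8})\rho mT,\qquad \E G'\le2^{-10}mT/D' .
\]
By \eqref{eq:Q}, $\E Q\le(31/32+2^{-8}+2^{-10})mT$.

\emph{The survivors.} Markov's inequality gives $\Pp(G'\ge nm/4)\le2^{-8}$. If $G'<nm/4$ and $G-G'<nm$, then $G<\frac54nm-1$. We claim that this last event has probability at most $2^{-7}$.

If $\rho=40nr$, then $\E G=40nm$, and a Chernoff bound gives probability at most $e^{-5}$. If $\rho=31/32$, use $nm\le d/2$ to see that the event implies $(d-G)(d-G-1)>9d^2/64$. The left side has mean at most $d^2/1024$, so the probability is at most $1/144$.

Substituting these bounds into \eqref{eq:lowreg} gives $\E R_T^{(n)}\ge\varepsilon T/200$. Finally,
\[
(\varepsilon T)^2=\Omega\Big(\frac{m^2T^2}{nrD'}\Big)=\Omega\big(dmT\min\{T/(nD),1\}\big).\qedhere
\]
\end{proof}

\subsection{Many reactions}

Put $\bar B:=\min\{T/D,d/m\}$ and $\lambda:=\bar B/n$.

\begin{proposition}\label{prop:many}
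Under the assumptions of Theorem~\ref{thm:lower}, if $\lambda\ge2^{16}$, suitable parameters give
$\E R_T^{(n)}=\Omega(\sqrt{dmT\log\lambda})$.
\end{proposition}

\begin{proof}
Choose
\[
\rho:=\bar Br/64,\qquad N_0:=\lceil8rT\rceil\le9rT,\qquad 80(\varepsilon/m)^2N_0=\tfrac1{16}\log\lambda .
\]
Since $\lambda\le d/m$, the assumption on $T$ gives $\varepsilon\le1/16$. Both $rT$ and $D$ are at most $T/\bar B$, so \eqref{eq:Q} gives $\E Q\le\rho d(N_0+D)\le\frac{10}{64}mT$.

To count the survivors, we follow \cite[Appendix~E.2]{BCC}. Let $E_i$ be the event that $i$ is not exhausted and that fewer than $nm$ other items are survivors. This event is determined by the stopped history and $(U_k)_{k\ne i}$, because that history is complete when $i$ is not exhausted. Put
\[
h_0:=\frac1d\sum_iP_i^0(E_i),\qquad h_1:=\frac1d\sum_iP_i^1(E_i).
\]

At most $mT/N_0\le d/8$ items are exhausted. If there are fewer than $nm$ survivors, then $E_i$ holds for at least $7d/8-nm\ge3d/4$ unfavorable items. Hence $h_0\ge\frac34\Pp(G-G'<nm)$. On the other hand, $E_i$ never holds for more than $nm$ favorable items. Hence $h_1\le nm/(\rho d)=64/\lambda$.

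By data processing, convexity, and \eqref{eq:KL}, we have $\KL(\operatorname{Ber}(h_0)\|\operatorname{Ber}(h_1))\le\frac1{16}\log\lambda$. This divergence is at least $h_0\log(\lambda/64)-\log2$. Since $\lambda\ge2^{16}$, it follows that $h_0\le1/5$, so $\Pp(G-G'<nm)\le4/15$. Now \eqref{eq:lowreg} gives
\[
\E R_T^{(n)}\ge\varepsilon T/4=\Omega\big(\sqrt{dmT\log\lambda}\big).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

If $\lambda\ge2^{16}$, apply Proposition~\ref{prop:many}. Otherwise $\log(1+\lambda)\le12\min\{T/(nD),1\}$, and Proposition~\ref{prop:few} applies. \qed

\section*{AI methodology}

This paper was written by an AI system. Its proofs have not been formally verified.

\end{document}
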